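# Covers of Query Results from Witnesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Kara and Olteanu's theorem on covers of query results. Fix a natural join query without repeated relation symbols and a decomposition of fractional hypertree width $w$. Over a database of size $N$, every cover has size $O(N^w)$, this bound is tight, and a cover can be computed in time $O(N^w+N\log N)$ on a uniform-cost RAM. The algorithm picks one result tuple for each bag tuple that must be preserved, and then deletes redundant tuples in one scan. The only results taken without proof are linear programming duality and the cost of sorting.

We then derive their time bound for covers of functional aggregate queries, assuming unit-cost semiring operations and domains of polynomial size.

## 1 Introduction

This paper gives a simpler proof of the main result on covers, the lossless representations of query results introduced by Kara and Olteanu [7]. A cover is a minimal relation that has the same projections as the query result onto the bags of a decomposition. For a fixed natural join query and a decomposition of width $w$, they show that covers have worst-case size $\Theta(N^w)$ and that one can be computed in time $O(N^w\log N)$ [7, Theorems 14 and 25].

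Their proof materializes the bags, citing a size bound for joins and a worst-case optimal join algorithm. It then runs a two-phase semijoin program and invokes the theorem that pairwise consistency implies global consistency for acyclic queries. Finally, it combines the bags by plans built from a new operator, the cover-join. An induction over plans shows that the intermediate results are consistent, result-preserving, and minimal. Three observations let us drop most of this.

First, minimality can wait until the end. One scan turns any result-preserving relation into a cover, so no operator has to maintain minimality.

Second, the bags can then be served separately. For one bag, we make it the root and run a bottom-up pass in which each tuple keeps a single partner per child. The union of the outputs over all roots is result-preserving. There is no top-down pass and no consistency requirement.

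Third, constant factors are free in data complexity. The size of a bag and the time to materialize it then both follow from the fact that a minimum is at most a weighted geometric mean. Neither entropy nor Hölder's inequality is needed.

**The contributions** are the following proofs.

- Section 2 bounds the size of a bag and the time to compute it by one argument. Section 3 deduces the tight size bounds for covers.
- Section 4 computes a cover in time $O(N^w+N\log N)$. For $w>1$ this matches the size bound with no logarithmic factor, a saving that comes from radix sorting.
- Section 5 derives the time bound for functional aggregate queries [7, Theorem 30], for unit-cost semiring operations and domains of polynomial size.

The complete proof for joins is in Appendices A–C, and Appendix D treats aggregates. The correctness of arbitrary cover-join plans [7, Lemma 23] is a separate statement, which we neither use nor reprove.

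**Related work.** Our ingredients come from three lines of work: covers and witnesses; worst-case optimal joins; and dynamic programming on trees.

The definitions are from [7], as is the argument that bounds the size of a cover by the sizes of its bag projections. Koutris [9] extends covers to sets of decompositions and selects their tuples greedily, which is the closest precedent for our pruning scan. To our knowledge, that algorithm scans the full query result, whose size can far exceed $N^w$. Keeping one derivation per projected tuple is also a familiar way to build witnesses of query results, as studied by Hu and Sintos [6].

The size bound for joins is due to Grohe and Marx [5] and Atserias, Grohe, and Marx [3], and our lower bound uses the product databases of [3]. The first matching algorithms are those of [10, 12]. We materialize bags by Generic Join and use the potential from its analysis by Ngo, Ré, and Rudra [11]. Where they apply Hölder's inequality, we use a cruder estimate that appears in the work of Kim, Ha, Fletcher, and Han on join sampling [8, Lemma 2]. Capelli, Irwin, and Salvati [4] give another elementary join algorithm, optimal up to polylogarithmic factors, whose exponent is then supplied by the size bound.

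Our bottom-up pass is the first semijoin phase of Yannakakis [13], with the usual device of storing one solution per table entry. What we add is the observation that this pass, repeated for every root and followed by pruning, replaces global consistency, cover-joins, and plans within the same time bound.

## 2 Preliminaries

**Databases.** A tuple over a set of attributes assigns to each of them a value from an ordered domain. A relation is a finite set of tuples over the same attributes. Two tuples *agree* if they coincide on their shared attributes, in which case their union is again a tuple. The *partners* of a tuple $t$ in a relation $R$ are the tuples of $R$ that agree with $t$. We write $R[t]$ for the set of these partners.

**Natural Join Queries.** Let $Q=R_1(S_1)\Join\dots\Join R_m(S_m)$ have distinct relation symbols and attribute set $V=\bigcup_i S_i\neq\emptyset$. A database $\mathbf D$ has size $N=\sum_i|R_i|$. For $X\subseteq V$, the *local join* on $X$ is

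$$J(X)=\{\,t \text{ over } X \mid t \text{ has a partner in every } R_i\,\}.$$

The query result is $Q(\mathbf D)=J(V)$, and $\pi_XJ(Y)\subseteq J(X)$ whenever $X\subseteq Y$. We assume that no $R_i$ is empty, since otherwise the result and its only cover are empty.

**Decompositions.** A decomposition $\mathcal T$ of $Q$ is a tree with a *bag* $\chi(u)\subseteq V$ at each node $u$. Each $S_i$ must lie in some bag (*coverage*), and the nodes whose bags contain a given attribute must form a subtree (*connectivity*).

A *fractional edge cover* of $B\subseteq V$ consists of numbers $\gamma_1,\dots,\gamma_m\ge0$ with $\sum_{i:A\in S_i}\gamma_i\ge1$ for all $A\in B$. The least possible weight $\sum_i\gamma_i$ is denoted by $\rho^*(B)$. The *width* of $\mathcal T$ is the maximum of $\rho^*(B)$ over its bags, and is at least $1$.

**Computational Model.** As in [7], we work on a uniform-cost RAM and treat $Q$ and $\mathcal T$ as fixed. Our algorithms first replace all data values by their ranks, in time $O(N\log N)$, and translate back on output. On such a *ranked* database, radix sort orders $L$ tuples on any attributes in time $O(L+N)$ [2].

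Within the same bound we can remove duplicates, and we can *match* two lists of total length $L$. To match them, sort both on their shared attributes and merge. This gives each tuple of the first list a pointer to the block of its partners in the second, together with the length of that block.

**Materializing a Bag.** We compute a local join one attribute at a time. Each tuple takes its candidate values for the next attribute from a relation that contains this attribute and offers it the fewest partners.

**Proposition 1.** *Let $B\subseteq V$ and $w\ge\max\{1,\rho^*(B)\}$. Then $|J(B)|\le m^{|B|}N^w$, and $J(B)$ can be computed from a ranked database in time $O(N^w)$.*

## 3 Covers for Join Queries

In this section we recall covers, describe their minimality tuple by tuple, and bound their size.

**Definition 2 (Covers [7]).** A relation $K$ over $V$ is *result-preserving* if $\pi_BK=\pi_BQ(\mathbf D)$ for every bag $B$ of $\mathcal T$. It is a *cover* of $Q(\mathbf D)$ over $\mathcal T$ if, in addition, none of its proper subsets is result-preserving.

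Call a tuple $t\in K$ *needed* if, for some bag $B$, no other tuple of $K$ has the projection $\pi_Bt$. A needed tuple stays needed when other tuples are deleted. This is why one scan suffices to reach minimality.

**Proposition 3.** *Let $K$ be result-preserving.*

*(i) $K$ is a cover if and only if all its tuples are needed.*

*(ii) Over a ranked database, $K$ can be pruned to a cover in time $O(|K|+N)$.*

Each tuple of a cover thus has a bag tuple to itself, and Proposition 1 counts the bag tuples. Product databases show that the resulting bound is tight.

**Theorem 4 ([7, Theorem 14]).** *Fix a natural join query $Q$ and a decomposition $\mathcal T$ of width $w$.*

*(i) For every database $\mathbf D$, all covers of $Q(\mathbf D)$ over $\mathcal T$ have size $O(N^w)$.*

*(ii) For some arbitrarily large databases $\mathbf D$, all these covers have size $\Omega(N^w)$.*

## 4 Computing Covers for Join Queries using Witnesses

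By Proposition 3, it remains to compute any result-preserving relation of size $O(N^w)$. A *witness* for a tuple $s\in\pi_BQ(\mathbf D)$ is a result tuple that extends $s$. We find one witness for each such $s$, one bag at a time.

### 4.1 Witness Tables

**Definition 5 (Witness Tables).** Root $\mathcal T$ at a node $r$. The table $W_u$ of a node $u$ is built after those of its children, as follows. For each $s\in J(\chi(u))$ that has a partner in the table of every child, choose one partner per child, and put the union of $s$ and the chosen partners into $W_u$.

At a leaf this gives $W_u=J(\chi(u))$. Towards the root the tuples get longer, but $W_u$ never has more tuples than $J(\chi(u))$.

**Lemma 6.** *For every root $r$ and all choices of partners, $W_r\subseteq Q(\mathbf D)$ and $\pi_{\chi(r)}W_r=\pi_{\chi(r)}Q(\mathbf D)$. If $\mathcal T$ has width $w$, then $W_r$ can be computed from a ranked database in time $O(N^w)$.*

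### 4.2 Union and Pruning

The whole algorithm has three steps.

1. For each node $r$, root $\mathcal T$ at $r$ and compute the root table $W_r$.
2. Let $K$ be the union of these root tables.
3. Scan $K$ once, deleting each tuple that is not needed when its turn comes.

**Theorem 7 (cf. [7, Theorem 25]).** *Fix a natural join query $Q$ and a decomposition $\mathcal T$ of width $w$. For every database $\mathbf D$, a cover of $Q(\mathbf D)$ over $\mathcal T$, of size $O(N^w)$, can be computed in time $O(N^w+N\log N)$.*

The algorithm can return covers that no cover-join plan produces.

**Example 8.** Let $Q=R_1(A_1)\Join R_2(A_2)\Join R_3(A_3)$, where each relation holds the values $1$ and $2$. Let $\mathcal T$ be the path with bags $\{A_1\},\{A_2\},\{A_3\}$. With suitable choices of partners, the three root tables are

$$\{112,\,212\},\qquad\{112,\,122\},\qquad\{111,\,112\}.$$

In their union only $112$ is not needed, so pruning leaves $\{111,122,212\}$. This is the cover that Kara and Olteanu show to be out of reach of their plans [7, Example 27].

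## 5 Covers for Functional Aggregate Queries

We first recall the definitions from [1, 7]. A functional aggregate query (FAQ) over $V=\{A_1,\dots,A_n\}$ with free attributes $A_1,\dots,A_f$ is an expression

$$\varphi={\bigoplus_{A_{f+1}}}^{(f+1)}\cdots{\bigoplus_{A_n}}^{(n)}\ \bigotimes_{i=1}^m\psi_i .$$

Each *factor* $\psi_i$ is a function of the attributes in its schema $S_i$, and each aggregate ranges over the nonempty domain of its attribute. Each $\oplus^{(j)}$ either equals $\otimes$ or forms a commutative semiring with it, and these semirings share $\mathbf 0$ and $\mathbf 1$. The database lists the nonzero entries of the factors. We let $R_i$ be the set of tuples at which $\psi_i$ is nonzero. The notations $N$, $J$, and $\rho^*$ refer to these input relations.

The *indicator projection* of a factor onto a set $U$ is a function of the attributes that the factor shares with $U$. It is $\mathbf 1$ on projections of nonzero entries and $\mathbf 0$ elsewhere. The InsideOut algorithm [1] eliminates $A_j$, for $j=n,\dots,f+1$, by one of two steps.

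- *Product step.* If $\oplus^{(j)}=\otimes$, replace every factor $\psi$ by $\bigotimes_{A_j}\psi$.
- *Sum step.* Otherwise, let $U_j$ be the union of the schemas that contain $A_j$. Multiply the factors that contain $A_j$ with the indicator projections onto $U_j$ of the other factors that meet $U_j$. Aggregate out $A_j$. The result, with schema $U_j\setminus\{A_j\}$, replaces the factors that contain $A_j$.

The factors left at the end are called *residual*. Continuing the sum step on schemas alone defines $U_f,\dots,U_1$. The width of the attribute ordering is the largest $\rho^*(U_j)$, taken to be at least $1$. The FAQ-width $\mathsf{faqw}(\varphi)$ is the least width of an ordering that lists the free attributes first and yields an equivalent query. We number the attributes by such an optimal ordering.

The ordering induces a decomposition of the residual query with bags $U_0=\emptyset,U_1,\dots,U_f$. The parent of node $j\geq 1$ is the largest attribute index in $U_j\setminus\{A_j\}$, or $0$ if this set is empty. Assign each residual factor to one bag that contains its schema. The *bag function* $\beta_B$ is the product of the factors assigned to $B$ and the indicator projections onto $B$ of all residual factors that meet $B$.

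List the nonzero entries of each $\beta_B$ with a new attribute for the function value, and add this attribute to $B$. A cover of the join of these lists over the enlarged decomposition is a *cover of $\varphi(\mathbf D)$* in the sense of [7].

**Theorem 9 ([7, Theorem 30]).** *Fix an FAQ $\varphi$. Assume that semiring operations and zero tests have unit cost and that the attribute domains have size polynomial in $N$. Then a cover of $\varphi(\mathbf D)$ can be computed in time $O(N^{\mathsf{faqw}(\varphi)}\log N)$.*

The assumption on domains holds for active domains. It is used only to compute powers in product steps.

## 6 Conclusion

A cover must preserve the bag projections and must be minimal. Meeting both requirements at every join calls for a special operator and a globally consistent input. Meeting them one after the other takes a bottom-up pass per bag and a single scan.

## A Missing Proofs of Section 2

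### A.1 Proof of Proposition 1

Fix a fractional edge cover $\gamma$ of $B$ of weight at most $w$, and let $I_A=\{i\mid A\in S_i\}$. For every $A\in B$ and all reals $z_1,\dots,z_m\ge1$,

$$\min_{i\in I_A}z_i\ \le\ \prod_{i=1}^m z_i^{\gamma_i}.\tag{1}$$

Indeed, if $\mu\ge1$ is the minimum, the product is at least $\mu^{\sum_{i\in I_A}\gamma_i}\ge\mu$.

For $X\subseteq B$ and $t\in J(X)$, put $n_i(t)=|R_i[t]|\ge1$ and $\Phi(t)=\prod_i n_i(t)^{\gamma_i}\ge1$.

*Size.* Since $\Phi\ge1$, it suffices to show by induction on $|X|$ that

$$\sum_{t\in J(X)}\Phi(t)\ \le\ m^{|X|}N^w.\tag{2}$$

For $X=\emptyset$, the sum is $\prod_i|R_i|^{\gamma_i}\le N^w$. Now let $A\in B\setminus X$. Each $t'\in J(X\cup\{A\})$ extends exactly one $t\in J(X)$, and $R_i[t']\subseteq R_i[t]$. Apply (1) to $z_i=n_i(t)/n_i(t')$ and take reciprocals:

$$\frac{\Phi(t')}{\Phi(t)}\ \le\ \max_{i\in I_A}\frac{n_i(t')}{n_i(t)}\ \le\ \sum_{i\in I_A}\frac{n_i(t')}{n_i(t)}.$$

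For fixed $t$ and $i\in I_A$, the different extensions $t'$ have disjoint sets $R_i[t']$, so $\sum_{t'}n_i(t')\le n_i(t)$. Hence $\sum_{t'}\Phi(t')\le m\,\Phi(t)$. Summing over $t$ gives (2) for $X\cup\{A\}$.

*Construction.* Start from $J(\emptyset)$, which holds the empty tuple. To pass from $J(X)$ to $J(X\cup\{A\})$, match $J(X)$ with every $R_i$. For each $t$, choose $i\in I_A$ with the least $n_i(t)$, and extend $t$ by the $A$-value of each tuple in $R_i[t]$. These candidates include all of $J(X\cup\{A\})$. Remove duplicates, and match again to keep the candidates that have a partner in every relation.

*Construction time.* By (1) with $z_i=n_i(t)$, the tuple $t$ yields at most $\Phi(t)$ candidates. By (2), each of the $|B|$ rounds handles $O(N^w)$ tuples, and so takes time $O(N^w+N)=O(N^w)$. ∎

## B Missing Proofs of Section 3

### B.1 Proof of Proposition 3

*Proof of statement (i).* The relation $K\setminus\{t\}$ is result-preserving exactly when $t$ is not needed. If a proper subset $K'$ of $K$ is result-preserving, then so is $K\setminus\{t\}$ for any $t\in K\setminus K'$, as it lies between $K'$ and $K$.

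*Proof of statement (ii).* For each bag $B$, sort $K$ on $B$. Link each tuple to a shared counter that holds the number of tuples with its $B$-projection. Then visit each tuple once. If all its counters are at least $2$, delete it and decrement them.

Deletions keep $K$ result-preserving. A tuple that is kept is needed when visited, and remains so. By (i), the outcome is a cover. Sorting and scanning take time $O(|K|+N)$. ∎

### B.2 Proof of Theorem 4

*Proof of statement (i).* Let $K$ be a cover. By Proposition 3(i), we can map each $t\in K$ to a pair $(B,\pi_Bt)$ such that no other tuple of $K$ has this projection onto the bag $B$. The map is injective, and $\pi_Bt\in\pi_BQ(\mathbf D)\subseteq J(B)$. By Proposition 1, $|K|\le\sum_B|J(B)|=O(N^w)$.

*Proof of statement (ii).* Take a bag $B$ with $\rho^*(B)=w$. By linear programming duality, there are numbers $y_A\ge0$, for $A\in B$, with

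$$\sum_{A\in B}y_A=w\qquad\text{and}\qquad\sum_{A\in S_i\cap B}y_A\le1\quad\text{for all } i.$$

Set $y_A=0$ outside $B$. For an integer $k\ge1$, give each attribute $A$ a set of $\lfloor k^{y_A}\rfloor$ values, and let $R_i$ hold all tuples over $S_i$ made of these values. Then $|R_i|\le k$, so $N\le mk$. The query result is the product of all the value sets, so every cover $K$ satisfies

$$|K|\ \ge\ |\pi_BQ(\mathbf D)|\ =\ \prod_{A\in B}\lfloor k^{y_A}\rfloor\ \ge\ 2^{-|B|}k^w\ \ge\ 2^{-|B|}(N/m)^w.$$

Some $y_A$ is positive, so $N$ tends to infinity with $k$. ∎

## C Missing Proofs of Section 4

### C.1 Proof of Lemma 6

*Correctness.* Let $V_u$ be the union of the bags in the subtree of $u$. For a child $c$ of $u$ and any other child $c'$, connectivity gives

$$V_c\cap V_{c'}\subseteq\chi(u)\qquad\text{and}\qquad V_c\cap\chi(u)\subseteq\chi(c).\tag{3}$$

We prove two statements by induction from the leaves.

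(a) $W_u$ is a relation over $V_u$, and $\pi_BW_u\subseteq J(B)$ for every bag $B$ in the subtree of $u$.

(b) For every $q\in Q(\mathbf D)$, some tuple of $W_u$ coincides with $q$ on $\chi(u)$.

For (a), consider the partners chosen for a tuple $s\in J(\chi(u))$. By the first inclusion in (3), two of them share only attributes of $\chi(u)$, where both coincide with $s$. Their union with $s$ is therefore a tuple over $V_u$. It restricts to $s$ and to each chosen partner, so (a) follows from (a) for the children.

For (b), let $s=\pi_{\chi(u)}q$, which lies in $J(\chi(u))$. For each child $c$, some tuple of $W_c$ coincides with $q$ on $\chi(c)$. By the second inclusion in (3), this tuple is a partner of $s$. So $s$ has a partner in the table of every child, and $W_u$ contains an extension of $s$.

At the root, (a) and coverage give $\pi_{S_i}W_r\subseteq R_i$ for all $i$, that is, $W_r\subseteq Q(\mathbf D)$. Together with (b), this yields $\pi_{\chi(r)}W_r=\pi_{\chi(r)}Q(\mathbf D)$.

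*Construction time.* We compute one local join per node and perform one matching per tree edge. Since $|W_u|\le|J(\chi(u))|$, Proposition 1 bounds the total time by $O(N^w)$. ∎

### C.2 Proof of Theorem 7

Rank the database in time $O(N\log N)$. By Lemma 6, the union $K$ of the root tables is computed in time $O(N^w)$ and is contained in $Q(\mathbf D)$. For each bag $B=\chi(r)$, we have $\pi_BK\supseteq\pi_BW_r=\pi_BQ(\mathbf D)$, so $K$ is result-preserving. As $|K|=O(N^w)$, Proposition 3(ii) prunes it to a cover in time $O(N^w)$. ∎

## D Missing Proofs of Section 5

### D.1 Proof of Theorem 9

Let $w=\mathsf{faqw}(\varphi)$.

*The induced tree is a decomposition.* A nonempty residual schema, or a nonempty set $U_j\setminus\{A_j\}$ with $j\le f$, is untouched until its highest attribute $A_p$ is processed. It is therefore contained in $U_p$. This gives coverage. It also shows that if $A_l\in U_j$ and $l<j$, then $A_l$ lies in the bag of the parent of $j$. Since $U_j\subseteq\{A_1,\dots,A_j\}$, every node containing $A_l$ is joined to node $l$ through nodes containing $A_l$.

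*An invariant of the elimination.* For each $i$, there is at all times a factor $g_i$ with two properties: its schema contains all remaining attributes of $S_i$, and each tuple at which it is nonzero has a partner in $R_i$.

Initially $g_i=\psi_i$. When a step replaces $g_i$, we pass to its replacement, whose schema loses only $A_j$. Suppose that the replacement is nonzero at $t$. A nonzero sum has a nonzero term, and a nonzero product has no zero factor. Hence $g_i$ is nonzero at some tuple that agrees with $t$. A partner of that tuple in $R_i$ is also a partner of $t$, because every attribute that $t$ shares with $S_i$ lies in the schema of $g_i$.

*Construction of the factors and bag functions.* Consider the product formed over $U=U_j$ in a sum step, or a bag function $\beta_U$, and suppose that it is nonzero at $t$. If $S_i$ meets $U$, the product includes $g_i$ or its indicator projection. Then $t$ agrees with a tuple at which $g_i$ is nonzero, and has a partner in $R_i$ as above. If $S_i$ does not meet $U$, every tuple of $R_i$ is a partner of $t$. Thus $t\in J(U)$.

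To list the product, we therefore compute $J(U)$ by Proposition 1 and match it with the lists of the factors involved. In a sum step, we then sort and aggregate out $A_j$. All resulting lists have $O(N^w)$ entries and are obtained in time $O(N^w)$.

A product step enlarges no list. For a factor that contains $A_j$, we group its entries by the other attributes and multiply within each group. A group that misses a value of $A_j$ yields $\mathbf 0$. Every other factor is raised to the power $|\mathrm{dom}(A_j)|$ by repeated squaring, at cost $O(\log N)$ per entry.

*Construction of the cover.* The lists of the bag functions form a database of size $O(N^w)$. Semiring values need not be ordered, so we represent each by its row number. This does not affect covers, since both the value and the row number are determined by the rest of the row. Each enlarged bag is the schema of one list, so the enlarged decomposition has width $1$ for the join of these lists. Theorem 7 now yields a cover in time $O(N^w\log N)$. ∎
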